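# Optimal Estimation of a Conditional Center of Symmetry under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the common center of $n$ observations in $\mathbb R^d$ that are centrally symmetric given the past and otherwise arbitrarily dependent. An estimate is judged by its half-space depth in the average conditional distribution. We assume that, given the past, each observation has marginal densities at most $R$ and has norm at most $R$ with probability at least $1-1/n$, where $R\ge n\ge d$. For $d\ge2$, Tukey's median and the sample mean can fall short of depth $1/2$ by order $\min\{1,\sqrt{d\log R/n}\}$ once $n/d$ exceeds a constant. We construct an estimator from recursively updated tests whose deficit is of order at most $\sqrt{d/n}+d\log R/n$. It does not use $R$, and it attains the optimal rate for independent data when $n\ge d\log^2R$. For $d\ge2$, the second term is necessary up to a factor $\log\log R$. The estimator is not computationally efficient.

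**Keywords:** Conditional spatial median; Conditional symmetry; Half-space depth; Minimax rate; Self-normalization; Sequential estimation.

**Subject Classifications:** 62L12; 62G05; 62H12.

## 1. INTRODUCTION

Many multivariate series have a stable center and a very unstable spread. The size and orientation of the noise may react to everything observed so far, and may change by orders of magnitude. A convenient model assumes symmetry given the past and leaves the rest of the dynamics unspecified. Belitser and Serra (2014) took this approach for half-space symmetric conditional distributions. They tracked the center, which they call the conditional spatial median, by a recursive algorithm. Their risk bounds hold in fixed norms, and the constants deteriorate as the conditional distributions become ill conditioned.

The center is the point of maximal half-space depth (Tukey, 1975), and depth also measures accuracy without reference to any norm. For independent symmetric observations, the deepest point of the sample, Tukey's median, has population depth $1/2-O(\sqrt{d/n})$ whatever the distributions are. This follows from uniform convergence over half-spaces; see Donoho and Gasko (1992), Chen et al. (2018), and Zhu et al. (2020).

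Under arbitrary dependence, uniform convergence is governed by the dimension of Littlestone (1988), which is infinite for half-spaces; see Rakhlin et al. (2015) and Alon et al. (2021). Smoothness of the conditional distributions restores convergence (cf. Block et al., 2024). If all relevant scales lie between $1/R$ and $R$, a covering argument gives the rate $\sqrt{d\log R/n}$. The same logarithm appears as the log-determinant in self-normalized inequalities for the sample mean (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011). In regression with adaptive designs, such logarithms reflect real obstacles (Lai and Wei, 1982; Lattimore, 2023). One might therefore expect the factor $\sqrt{\log R}$ to be the price of dependence.

We show that, for centrally symmetric conditional distributions, the price is additive. Under the range condition (B) below, for $d\ge2$ and $n$ at least a large multiple of $d\log R$, the worst-case depth deficits have the following orders.

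| Estimator | Depth deficit |
|---|---|
| Tukey's median | exactly $\sqrt{d\log R/n}$ |
| Sample mean | at least $\sqrt{d\log R/n}$ |
| Estimator of Section 2 | at most $\sqrt{d/n}+d\log R/n$ |
| Any estimator | at least $\sqrt{d/n}+d\log R/(n\log\log R)$ |

Thus the rate for independent data is attainable even when $R$ is as large as $\exp\sqrt{n/d}$. No moments, mixing conditions, or lower bounds on densities are needed.

The estimator compares the data with their mirror image, as in Schuster and Narvarte (1973) and, with local counts, Compton and Valiant (2025). It aggregates weighted tests in the spirit of Birgé (2006). The tests are learned from the past, as in testing by betting (Shekhar and Ramdas, 2024); predictable weights also serve to remove the bias of adaptive designs in Deshpande et al. (2018). The new step is to show that a family of learners whose size does not depend on $R$ suffices. Each learner is specified by a few past observations, which resembles sample compression (Littlestone and Warmuth, 1986). The term $d\log R$ is then paid in the learner's regret, where it is not multiplied by the noise.

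Section 2 describes the model and the estimator. Section 3 states the lemmas and theorems. Section 4 derives a self-normalized bound for a static center and rates for a moving one. Appendix A contains the proofs and Appendix B some standard tools.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and $I\{\cdot\}$ for indicators. The letters $c,C$ denote positive absolute constants that may change from line to line. A *slab* with unit normal $w$ and width $r\ge0$ is a set $\{y:s\le w^Ty\le s+r\}$. The depth of $a$ in a distribution $P$ is

$$\operatorname{depth}(a,P)=\inf\{P(H):H\text{ a closed half-space},\ a\in H\}.$$

Let $X_1,\dots,X_n\in\mathbb R^d$, $n\ge d$, be adapted to a filtration $(\mathscr F_k)$. Let $P_k$ be the conditional distribution of $X_k$ given $\mathscr F_{k-1}$, and put $\bar P=n^{-1}\sum_kP_k$. For a set $S$, let $N_k(S)=\#\{l\le k:X_l\in S\}$ and $N(S)=N_n(S)$. The point $\theta$ is always $\mathscr F_0$-measurable. We use the following conditions, each required almost surely for all $k$.

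(A) $P_k$ is centrally symmetric about $\theta$, that is, invariant under $y\mapsto2\theta-y$.

(B) For a constant $R\ge\max\{n,2\}$, the ball $B=\{\|y\|\le R\}$ has $P_k(B)\ge1-1/n$, and $P_k(S)\le Rr$ for every slab $S$ of width $r$.

**Remark 2.1.** Condition (B) is preserved when $R$ increases, so $R\ge n$ is only a normalization. Let $X_k=\theta+\Sigma_k^{1/2}\xi_k$, where the $\xi_k$ are standard Gaussian or multivariate Cauchy innovations and $\Sigma_k$ is any predictable positive definite matrix. If $\|\theta\|$, $\|\Sigma_k\|$, and $\|\Sigma_k^{-1}\|$ are bounded by a power of $n$, then (A) and (B) hold with $\log R=O(\log n)$.

To allow departures from (A), let $P_k^\theta$ be the image of $P_k$ under $y\mapsto2\theta-y$, and define

$$h_k^2(\theta)=\int\Big(\sqrt{dP_k}-\sqrt{dP_k^\theta}\Big)^2,\qquad\Lambda(\theta)=\sum_{k=1}^nh_k^2(\theta).$$

We measure an error $u\in\mathbb R^d$ by

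$$\Delta(u)=\sup\{\bar P(S):S\text{ a slab with some unit normal }w\text{ and width }|w^Tu|\}.$$

This loss is affine invariant and subadditive. Moreover,

$$\operatorname{depth}(\theta+u,\bar P)\ge\operatorname{depth}(\theta,\bar P)-\Delta(u).\tag{2.1}$$

A *test* consists of a rate $\lambda\in(0,1/8]$, a weight $K\ge0$, and functions $g_k:\mathbb R^d\to[0,1]$ determined by $X_1,\dots,X_{k-1}$. Put

$$N(g)=\sum_kg_k(X_k),\qquad N^a(g)=\sum_kg_k(2a-X_k).$$

Below we construct a countable family of tests with $\sum e^{-K}\le1$. Define

$$D(a)=\sup_{\text{tests}}\Big(\lambda|N(g)-N^a(g)|-2\lambda^2\big(N(g)+N^a(g)\big)-K\Big)_+.\tag{2.2}$$

**The estimator $\hat\theta$ is any point with $D(\hat\theta)\le\inf_aD(a)+1$.** Our bounds hold for all such points simultaneously.

For $p\ge1$, let $\Gamma_p$ be the set of $(v,s)\in\mathbb R^d\times\mathbb R$ whose coordinates are multiples of $2^{-p}$ in $[-2^p,2^p]$. On $\Gamma=\bigcup_p\Gamma_p$ take the distribution $\pi=\sum_p2^{-p}\operatorname{Unif}(\Gamma_p)$. Then $\log(1/\pi(e))\le Cdp$ for $e\in\Gamma_p$.

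*Fixed tests.* For each $1\le k_0\le n$ and each triple $e_l=(v_l,s_l)\in\Gamma$, $l=1,2,3$, take

$$g_k(y)=I\{k\le k_0\}\prod_{l=1}^3I\{v_l^Ty\ge s_l\},\qquad\lambda=\tfrac18,\qquad K=\log(2n)-\sum_{l=1}^3\log\pi(e_l).$$

These contribute $1/2$ to $\sum e^{-K}$.

*Learning tests.* These are indexed by four choices.

(T1) Integers $i\ge0$ and $j\ge1$ with $i+j\le J=\lceil\log_2(8\sqrt n)\rceil$. They determine

$$L=2^i,\quad Q=2^{-j}n,\quad\omega=\frac{2^{-i/4}+2^{-j/4}}{30},\quad\delta=\frac\omega{1000},\quad\lambda=\frac\delta L,\quad q=\Big\lceil\frac{\omega Q}2\Big\rceil.$$

We shall use

$$\omega L\ge1/30,\qquad\omega^2L\ge1/900,\qquad\omega^2\ge2^{-j/2}/900.\tag{2.3}$$

(T2) A positive multiple $k_0\le n$ of $q$. Call an intersection of three closed half-spaces and a closed ball a *cell*. By Lemma B.2, there is a list of $C_0d4^j$ of the first $k_0$ observations that meets every cell $S$ with $N_{k_0}(S)\ge q/16$. Here $C_0$ is an absolute integer and repetitions are allowed. Take the first such list in lexicographic order of the indices.

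(T3) A nonempty set of at most $d+1$ positions in this list. Denote the observations in these positions by $Y_l$.

(T4) A vector $\tilde c$ from a fixed minimal $\delta/(28L)$-net, in the $l_1$ norm, of the set $\{c:\sum_lc_l=0,\ \|c\|_1\le192/(\omega L)\}$.

Given these choices, put $\tilde u=\sum_l\tilde c_lY_l$ and

$$\mathscr E=\big\{(v,s)\in\Gamma:|v^T\tilde u-1|\le\delta/2,\ \ |v^T(Y_l-Y_{l'})|\le7L\text{ for all }l,l'\big\}.$$

Let $f_L(z)=(1-|z|/L)_+$ and $\psi_L(z)=f_L(z)-f_L(z+1)$. For $e=(v,s)$ and $z=v^Ty-s$, define

$$\chi_e(y)=I\{|z|\le L+2\},\qquad\phi_e(y)=f_L(z),\qquad\phi'_e(y)=\min\{1,f_L(z+1)+\lambda\chi_e(y)\}.$$

The reward $r_e=\phi_e-(1+20\lambda)\phi'_e$ satisfies

$$r_e(y)\ge\psi_L(z)-21\lambda\chi_e(y),\qquad|r_e|\le2\chi_e/L.\tag{2.4}$$

Let $\pi_{k_0+1}$ be $\pi$ conditioned on $\mathscr E$, and update it by the rule of Cesa-Bianchi et al. (2007):

$$\pi_{k+1}(e)\propto\pi_k(e)\big(1+\delta L\,r_e(X_k)\big),\qquad k>k_0.\tag{2.5}$$

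We include the two tests

$$g_k=\sum_e\pi_k(e)\phi_e,\qquad g'_k=\sum_e\pi_k(e)\phi'_e,$$

both set to zero if $k\le k_0$ or $\mathscr E=\varnothing$. Their rate is $\lambda$ and their weight is $K=C_1dj+J-i-j$.

For given $(i,j)$, there are at most $2^{j+1}/\omega$ choices in (T2), $(eC_04^j)^{d+1}$ in (T3), and $(C/\omega^2)^d$ in (T4). By (2.3), the product is at most $e^{Cdj}$. Hence the learning tests contribute at most $1/2$ to $\sum e^{-K}$ when $C_1$ is a large absolute constant. The construction uses neither $R$ nor a confidence level.

## 3. MAIN RESULTS

We first give three lemmas on the criterion $D$. Throughout, $t\ge1$, and all proofs are in Appendix A.

**Lemma 3.1.** *With probability at least $1-2e^{-t}$, $D(\theta)\le t+\Lambda(\theta)/2$.*

**Lemma 3.2.** *Let $D(a),D(b)\le M$ and $u=\pm2(b-a)$. Let $g,g'$ be tests with the same rate $\lambda$ and weights at most $K$. If $g_k(y+u)\le g'_k(y)$ for all $k$ and $y$, then*

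$$N(g)\le(1+20\lambda)N(g')+4(K+M)/\lambda.$$

**Lemma 3.3.** *Assume (B). The following holds on the event of Lemma B.1, which has probability at least $1-e^{-t}$. For all $M\ge0$ and all $a,b$ with $D(a),D(b)\le M$, every slab $S$ with unit normal $w$ and width $2|w^T(b-a)|$ satisfies*

$$N(S)\le C\big(\sqrt{n(d+M)}+d\log R+t\big).$$

Two reflections compose to a translation. Lemma 3.2 therefore says that a sample with two plausible centers is nearly invariant under a shift $u$. Lemma 3.3 is the main step. Near invariance forces $u$ to be a combination, with small coefficients, of a few early observations. These tell a learner enough about $u$ to find a direction in which the shift is visible, if there is one.

**Theorem 3.1.** *Assume (B). For any $\mathscr F_0$-measurable $\theta$, with probability at least $1-3e^{-t}$,*

$$\max\Big\{\Delta(\hat\theta-\theta),\ \frac12-\operatorname{depth}(\hat\theta,\bar P)\Big\}\le C\left(\sqrt{\frac{d+t+\Lambda(\theta)}n}+\frac{d\log R}n\right).\tag{3.1}$$

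*Under (A), $\Lambda(\theta)=0$.*

The classical estimators do not satisfy (3.1). By a Tukey median we mean any point of maximal depth in the empirical distribution.

**Theorem 3.2.** *(a) Assume (B), and let $\operatorname{depth}(\theta,P_k)\ge1/2$ for all $k$. With probability at least $1-e^{-t}$, every Tukey median has depth at least $1/2-C\sqrt{(d\log R+t)/n}$ in $\bar P$.*

*(b) Let $d\ge2$ and $R\ge n\ge Cd$. There is a process satisfying (A) and (B) for which, with probability at least $1/2$, the sample mean and every Tukey median have depth in $\bar P$ at most*

$$\frac12-c\min\Big\{1,\sqrt{\frac{d\log R}n}\Big\}.$$

The last theorem concerns all estimators.

**Theorem 3.3.** *Let $R\ge n\ge d\ge2$ and $R\ge C$. For every estimator $\tilde\theta(X_1,\dots,X_n)$ there is a process satisfying (A) and (B), with nonrandom $\theta$, such that with probability at least $1/2$,*

$$\operatorname{depth}(\tilde\theta,\bar P)\le\frac12-c\min\Big\{1,\ \sqrt{\frac dn}+\frac{d\log R}{n\log\log R}\Big\}.$$

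**Remark 3.1.** For $d\ge2$, large $R$, and $n\ge d\log^2R$, the minimax deficit under (A) and (B) is thus of exact order $\sqrt{d/n}$. For $n\le d\log R/\log\log R$, it is bounded away from zero. Some restriction on the range of scales is therefore necessary, in contrast to the independent case.

**Remark 3.2.** Three questions remain open. The tests are recursive, but $\hat\theta$ is defined by a global minimization for which we have no efficient algorithm. The second terms in Theorems 3.1 and 3.3 differ by $\log\log R$. Finally, Theorems 3.2 and 3.3 apply to the larger half-space symmetric class of Belitser and Serra (2014), but we do not know whether the rate $\sqrt{d/n}+d\log R/n$ is attainable on all of it.

## 4. VARIATIONAL SETUPS FOR THE CENTER

### 4.1. Static Parameter

Assume (A), (B), and $n\ge C(d\log^2R+t)$. Put $u=\hat\theta-\theta$. On the event of Theorem 3.1 we have $\Delta(u)\le C\sqrt{(d+t)/n}\le1/4$.

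For a unit vector $w$, let $s(w)$ be a median of $|w^T(y-\theta)|$ under $\bar P$. The set $\{|w^T(y-\theta)|\le s(w)\}$ has mass at least $1/2$. If $w^Tu\ne0$, it is covered by at most $1+2s(w)/|w^Tu|$ slabs of mass at most $\Delta(u)$. Hence

$$|w^T(\hat\theta-\theta)|\le8s(w)\Delta(u)\le Cs(w)\sqrt{(d+t)/n}\quad\text{for all unit }w.$$

If $\bar P$ has a covariance matrix $V$, then $s(w)^2\le2w^TVw$. Thus, with probability at least $1-3e^{-t}$,

$$n(\hat\theta-\theta)^TV^{-1}(\hat\theta-\theta)\le C(d+t).\tag{4.1}$$

Here $V$ is the random average of the conditional covariances. Up to a constant, (4.1) is the chi-square bound for independent Gaussian data, and it contains no log-determinant. For the sample mean, the proof of Theorem 3.2(b) makes the left-hand side at least $cd\log R$ with probability at least $1/2$.

### 4.2. Stabilizing and Lipschitz Varying Centers

Assume (B), and let $P_k$ be centrally symmetric about a predictable point $\theta_k$. Compute $\hat\theta$, $\bar P$, and $\Delta$ from the last $\nu\ge\max\{d,d\log^2R\}$ observations. Suppose that $h_k(\theta_l)\le\varrho$ for all $k,l$ in this window. For $P_k=\mathcal N(\theta_k,\Sigma_k)$, it suffices that $\|\Sigma_k^{-1/2}(\theta_k-\theta_l)\|\le\varrho$.

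Apply Theorem 3.1 with $\theta=\theta_{n-\nu+1}$. Since $P_k^{\theta_l}$ is the translate of $P_k$ by $2(\theta_l-\theta_k)$, slabs with normal $w$ and width $|w^T(\theta_l-\theta_k)|$ have $P_k$-mass at most $\varrho$. So $\Delta(\theta_n-\theta)\le2\varrho$, and with probability at least $1-3e^{-t}$,

$$\Delta(\hat\theta-\theta_n)\le C\big(\sqrt{(d+t)/\nu}+\varrho\big).$$

- For a stabilizing center with $\varrho=O(\nu n^{-\beta})$, $0<\beta<3/2$, the window $\nu\asymp d^{1/3}n^{2\beta/3}$ gives the rate $d^{1/3}n^{-\beta/3}$.
- For a Lipschitz varying center with $\varrho=O((\nu/n)^\beta)$, $0<\beta\le1$, the window $\nu\asymp d^{1/(2\beta+1)}n^{2\beta/(2\beta+1)}$ gives the rate $(d/n)^{\beta/(2\beta+1)}$.

Both windows are admissible for large $n$ when $d$ is fixed and $R$ is polynomial in $n$. The powers of $n$ are those of Belitser and Serra (2014). Here they hold in an affine invariant loss and without logarithmic factors.

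## APPENDIX A: PROOFS OF THE MAIN RESULTS

*Proof of Lemma 3.1.* Fix a test and let $\xi_k(y)=g_k(y)-g_k(2\theta-y)$. This function changes sign under reflection about $\theta$. By the Cauchy–Schwarz inequality,

$$|P_k\xi_k|=\tfrac12|(P_k-P_k^\theta)\xi_k|\le h_k(\theta)(P_k\xi_k^2)^{1/2}.$$

For $|x|\le1/8$ we have $e^{x-2x^2}\le1+x-x^2/2$. Therefore

$$P_k\exp(\pm\lambda\xi_k-2\lambda^2\xi_k^2)\le1+\lambda h_k(\theta)(P_k\xi_k^2)^{1/2}-\tfrac12\lambda^2P_k\xi_k^2\le e^{h_k^2(\theta)/2}.$$

Since $\xi_k^2(y)\le g_k(y)+g_k(2\theta-y)$, iterated conditioning gives

$$\mathbb E\exp\Big(\pm\lambda(N(g)-N^\theta(g))-2\lambda^2(N(g)+N^\theta(g))-\Lambda(\theta)/2\Big)\le1.$$

Apply Markov's inequality at level $e^{K+t}$, and sum over both signs and all tests. □

*Proof of Lemma 3.2.* By symmetry, take $u=2(b-a)$. Put $T=(K+M)/\lambda$. From (2.2) and $\lambda\le1/8$,

$$N(g)\le(1+6\lambda)N^b(g)+\tfrac43T,\qquad N^a(g')\le(1+6\lambda)N(g')+\tfrac43T.$$

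Also $N^b(g)=\sum_kg_k(2a-X_k+u)\le N^a(g')$. Combining the three inequalities gives the claim. □

*Proof of Lemma 3.3.* Let $u=2(b-a)$, and let $m$ be the largest number of observations in a slab with some unit normal $w$ and width $|w^Tu|$. Take $m_0$ from Lemma B.1 and put $m_1=m_0+M$. Suppose that

$$m\ge C_*\big(\sqrt{n(d+M)}+m_0\big)\tag{A.1}$$

for a large absolute constant $C_*$. We derive a contradiction; the constants $C$ below do not depend on $C_*$. Since $m\le n$, (A.1) implies $M\le n$, and so $n\ge m\ge C_*m_1$.

All roundings are made in $\Gamma_p$, with $p$ of order $\log R$ and a sufficiently large constant. The resulting fixed tests have $K\le Cd\log R\le Cm_0$.

*Step 1: rough invariance.* We claim that for either sign of $u$, every $k\le n$, and every intersection $S$ of three closed half-spaces,

$$N_k(S)\le4N_k(S+u)+Cm_1.\tag{A.2}$$

First suppose that $u_l>6R$ for some coordinate $l$, and let $R'=\lceil R\rceil$. The set $\{y_l\ge-R'\}$ contains at least $n-m_0$ observations. Its translate by $u$ lies in $\{y_l\ge2R'\}$, which contains at most $m_0$. Lemma 3.2 then gives $n\le Cm_1$, which is impossible. The same holds for $-u$, so $\|u\|\le6R^2$.

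Let $H=\{w^Ty\ge s\}$, $\|w\|=1$, be one of the half-spaces defining $S$. If $s>R$, then (A.2) follows from Lemma B.1(i). If $s<-7R^2$, raising $s$ to $-7R^2$ changes neither $S\cap B$ nor $(S+u)\cap B$. So we may assume $-7R^2\le s\le R$.

Put $\rho=R^{-2}/5$. Choose $(\tilde w,\tilde s),(\tilde w,\tilde s')\in\Gamma_p$ with

$$\|\tilde w-w\|\le\frac\rho{6R^2},\qquad s-2\rho\le\tilde s\le s-\rho,\qquad\tilde s+\tilde w^Tu-\rho\le\tilde s'\le\tilde s+\tilde w^Tu.$$

The corresponding half-spaces satisfy $H\cap B\subset\tilde H$ and $\tilde H+u\subset\tilde H'$. Moreover, $\tilde H'\cap B$ lies in the union of $H+u$ and a slab of width $R^{-2}$. Do this for all three half-spaces. Lemma 3.2 for the two fixed tests and Lemma B.1(i),(ii) give (A.2).

*Step 2: choice of a scale.* Take a slab containing $m$ observations, with normal $w_*$. Its width exceeds $R^{-2}$ by Lemma B.1(ii). Put $v=w_*/(w_*^Tu)$, so that $v^Tu=1$ and $\|v\|\le R^2$. Every closed unit interval contains at most $m$ of the values $v^TX_k$. One such interval, with midpoint $s_0$, contains exactly $m$.

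Let $I$ be the integer with $4n/m\le2^I<8n/m$. Since $m\ge\sqrt n$, we have $I\le J$. For $0\le i<I$, let $\omega_i$ be the value of $\omega$ for the pair $(i,I-i)$. Then $\sum_i\omega_i<0.4$.

Put $F_L(s)=\sum_kf_L(v^TX_k-s)$. We have $F_1(s_0)\ge m/2$ and

$$F_{2L}(s)=F_L(s)+\tfrac12F_L(s-L)+\tfrac12F_L(s+L).$$

Suppose that $|F_L(s)-F_L(s-1)|<\omega_im$ for all $s$ and all $L=2^i$ with $i<I$. Then $F_{2L}(s_0)/(2L)\ge F_L(s_0)/L-\omega_im/2$. Summing over $i$ gives $n2^{-I}\ge0.3m$, contrary to the choice of $I$.

The inequality therefore fails for some $i$ and $s$. Fix this $i$, put $j=I-i$, and use the notation of (T1). After replacing $(v,u)$ by $(-v,-u)$ if necessary, there is an $s$ with

$$\sum_k\psi_L(v^TX_k-s)\ge\omega m,\qquad4Q\le Lm<8Q.\tag{A.3}$$

By (2.3), $q\ge\omega Lm/16\ge m/480$. So $q/m_1$ is as large as we wish, and $q\le\omega Q$.

Let

$$W=\{|v^Ty-s|\le L+1\},\qquad W'=\{|v^Ty-s|\le L+2\}.$$

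The summands in (A.3) are at most $1/L$ and vanish outside $W$. Hence $N(W)\ge\omega Lm\ge4q$. Let $k_0\le n$ be the smallest multiple of $q$ with $N_{k_0}(W)\ge q$. Then $N_{k_0}(W)\le2q\le\omega Lm/2$, so

$$\sum_{k>k_0}\psi_L(v^TX_k-s)\ge\omega m/2.\tag{A.4}$$

*Step 3: the early observations encode $u$.* Let $w$ be a unit vector with $w^Tu>0$. We show that there are $\alpha,\alpha'$ with $\alpha'-\alpha\ge(\omega L/96)w^Tu$ such that each of the cells

$$B\cap W'\cap\{w^Ty\le\alpha\},\qquad B\cap W'\cap\{w^Ty\ge\alpha'\}\tag{A.5}$$

contains at least $q/16$ of the first $k_0$ observations. Consider the $n_1\ge q$ values $w^TX_k$ with $k\le k_0$ and $X_k\in W$.

Suppose first that $\omega L\ge96$. Let $\alpha$ be the $\lceil n_1/3\rceil$th smallest of these values and $\alpha'$ the $\lceil n_1/3\rceil$th largest. Each cell in (A.5) then contains at least $q/3-m_0$ early observations. The interval $[\alpha,\alpha']$ contains at least $n_1/3\ge\omega Lm/48$ of the values. By the definition of $m$, it contains at most $m(1+(\alpha'-\alpha)/w^Tu)$. This gives the required gap.

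Suppose next that $\omega L<96$. Let $\alpha$ be a median of the values and put $\alpha'=\alpha+w^Tu$. The first cell contains at least $q/2-m_0$ early observations. For $S=W\cap\{w^Ty\ge\alpha\}$ we have $S+u\subset W'\cap\{w^Ty\ge\alpha'\}$. By (A.2), the second cell contains at least $q/8-Cm_1\ge q/16$.

Let $\mathscr Y$ be the set of members of the list in (T2) that lie in $B\cap W'$. It meets both cells, so for every $w$,

$$\max_{y\in\mathscr Y}w^Ty-\min_{y\in\mathscr Y}w^Ty\ge(\omega L/96)|w^Tu|.$$

The left-hand side is the support function of $\operatorname{conv}\mathscr Y-\operatorname{conv}\mathscr Y$. This set therefore contains $(\omega L/96)u$, and

$$u=\sum_lc_lY_l,\qquad Y_l\in\mathscr Y,\qquad\sum_lc_l=0,\qquad\|c\|_1\le192/(\omega L).$$

Minimizing $\|c\|_1$ subject to these $d+1$ linear equations, we may assume that at most $d+1$ terms occur. Choose them in (T3), and choose $\tilde c$ with $\|c-\tilde c\|_1\le\delta/(28L)$ in (T4).

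The coordinates of $c-\tilde c$ sum to zero. Hence

$$\max_{l,l'}|v'^T(Y_l-Y_{l'})|\le7L\quad\Longrightarrow\quad|v'^T(u-\tilde u)|\le\delta/4.\tag{A.6}$$

Every $e=(v',s')\in\mathscr E$ thus has $|v'^Tu-1|\le\delta$. As $f_L$ is $1/L$-Lipschitz and supported in $[-L,L]$, this yields $\phi_e(y+u)\le\phi'_e(y)$ for all $y$. Lemma 3.2 applies to the two learning tests and gives

$$G:=\sum_{k>k_0}\sum_e\pi_k(e)r_e(X_k)\le4(K+M)/\lambda.\tag{A.7}$$

*Step 4: the learner earns more than (A.7) allows.* The set $W$ meets $B$, so $|s|\le CR^3$. The quantities $\|v\|$, $\|\tilde u\|$, and $1/\delta$ are also at most $CR^3$. Hence there is $e_*=(v_*,s_*)\in\Gamma_p$ with

$$|(v_*-v)^T\tilde u|\le\frac\delta4,\qquad\sup_{y\in B}|(v_*-v)^Ty-(s_*-s)|\le\frac1{2n}.$$

Since the $Y_l$ lie in $B\cap W'$, we have $|v^T(Y_l-Y_{l'})|\le6L$ and $|v_*^T(Y_l-Y_{l'})|\le7L$. By (A.6), $|v^T\tilde u-1|\le\delta/4$. Thus $e_*\in\mathscr E$.

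At most $(2L+6)m\le8Lm$ observations in $B$ have $\chi_{e_*}=1$, and at most $m_0$ observations lie outside $B$. The function $\psi_L$ is $2/L$-Lipschitz. From (2.4) and (A.4),

$$\sum_{k>k_0}r_{e_*}(X_k)\ge\frac{\omega m}2-168\delta m-\frac{4m_0}L,\qquad\sum_{k>k_0}r_{e_*}^2(X_k)\le\frac{36m}L.$$

Use $e^{x-x^2}\le1+x\le e^x$ for $|x|\le1/2$ in (2.5):

$$\pi(e_*)\exp\sum_{k>k_0}\big(\delta Lr_{e_*}-\delta^2L^2r_{e_*}^2\big)(X_k)\le\sum_{e\in\mathscr E}\pi(e)\prod_{k>k_0}\big(1+\delta Lr_e(X_k)\big)\le e^{\delta LG}.$$

Taking logarithms and using (2.3),

$$G\ge\frac{\omega m}2-204\delta m-\frac{4m_0}L-\frac{Cd\log R}{\delta L}\ge\omega\Big(\frac m4-Cm_0\Big)\ge\frac{\omega m}8.$$

Comparison with (A.7) gives $m\le C(K+M)L/\omega^2$. By (A.3) and (2.3),

$$m^2\le C(K+M)\,n\,2^{-j/2}.$$

Finally, $K=C_1dj+J-I$, where $J-I\le2^{J-I}\le4m/\sqrt n$, and $j2^{-j/2}$ is bounded. Thus $m^2\le C(n(d+M)+m\sqrt n)$, and so $m\le C\sqrt{n(d+M)}$. This contradicts (A.1) for large $C_*$. □

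*Proof of Theorem 3.1.* We may assume $t\le n$. On the event of Lemma 3.1, both $D(\theta)$ and $D(\hat\theta)$ are at most $M=t+\Lambda(\theta)/2+1$. Lemmas 3.3 and B.1(iii) give the bound on $\Delta(\hat\theta-\theta)$.

If a closed half-space $H$ contains $\theta$, then $P_k(H)+P_k^\theta(H)\ge1$ and $|P_k(H)-P_k^\theta(H)|\le h_k(\theta)$. Hence $\operatorname{depth}(\theta,\bar P)\ge\frac12-\frac12\sqrt{\Lambda(\theta)/n}$. Now apply (2.1). □

*Proof of Theorem 3.2.* (a) By Lemma B.1(iv), empirical depth and depth in $\bar P$ differ everywhere by at most $C\sqrt{(d\log R+t)/n}$. A Tukey median has at least the empirical depth of $\theta$, which proves the claim.

(b) Let $\theta=0$ and $p=d-1$, and let $e_0,\dots,e_p$ be the standard basis. For a large constant $b_0$, put

$$\tau=\min\{\lfloor(\log R)/20\rfloor,\lfloor n/(b_0p)\rfloor\},\qquad b=\lfloor n/(p\tau)\rfloor.$$

Choosing first $b_0$ and then the constant in $n\ge Cd$, we can make $b$ and $\tau$ as large as needed.

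Divide time into blocks $(i,l)$ of length $b$, for $1\le i\le p$ and $1\le l\le\tau$, ordered by increasing $l$. Let $s_k$ be independent random signs and $\xi_k$ independent $\mathcal N(0,I_d)$ vectors; they generate the filtration. Let $\sigma_{il}$ be the sum of the signs in block $(i,l)$, and let $\epsilon_{il}\in\{-1,1\}$ be its sign. In that block set

$$X_k=s_kz_{il}+\xi_k,\qquad z_{il}=101^l\Big(\sqrt p\,e_i-\sum_{r<l}\epsilon_{ir}101^{-r}e_0\Big).$$

At the remaining times, at most $n/b$ of them, set $X_k=\xi_k$. The vectors $z_{il}$ are predictable and have norm at most $R/2$, so (A) and (B) hold.

Put $\mu=\mathbb E|\sigma_{il}|/b$. Then $\mu\asymp b^{-1/2}\asymp\min\{1,\sqrt{d\log R/n}\}$ and $\sqrt{d/n}\le C\mu/\sqrt\tau$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\Psi=\Phi-1/2$.

Given the signs, the observations are independent. By symmetrization and the Vapnik–Chervonenkis bound (Vershynin, 2018, Section 8.3), the expected supremum over half-spaces of the empirical deviation is $O(\sqrt{d/n})$. A Taylor expansion now shows that, with probability at least $0.9$, uniformly over unit $w$ and $|x|\le\mu$,

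$$\frac{N(\{w^Ty\le x\})}n=\frac12-\frac1n\sum_{i,l}\big[\sigma_{il}\Psi(w^Tz_{il})-bx\varphi(w^Tz_{il})\big]+O\big(\sqrt{d/n}+\mu^2\big).\tag{A.8}$$

Write $\gamma_i=\sum_{r\le\tau}\epsilon_{ir}101^{-r}$ and $\kappa_i=\sqrt p\,w_i-\gamma_iw_0$. Then

$$w^Tz_{il}=101^l\kappa_i+w_0\epsilon_{il}\beta_{il},\qquad|\beta_{il}-1|\le0.01.$$

Let $l_i$ be the number of $l\le\tau$ with $101^l|\kappa_i|\le1$. For $l\le l_i$, dropping the term $101^l\kappa_i$ changes $\Psi$ and $\varphi$ by $O(101^l|\kappa_i|)$. For $l>l_i$, they equal $\frac12\operatorname{sign}\kappa_i$ and $0$ up to $O(1/(101^l|\kappa_i|))$. These errors sum to $O(1)$ over $l$. The sum over $l$ in (A.8) is therefore

$$\sum_{l\le l_i}\big[|\sigma_{il}|\Psi(w_0\beta_{il})-bx\varphi(w_0\beta_{il})\big]+O(Z_i),$$

where

$$Z_i=\sqrt b+\max_l\Big|\sum_{r\le l}\sigma_{ir}\Big|+\max_l\Big|\sum_{r\le l}(|\sigma_{ir}|-b\mu)\Big|.$$

Doob's inequality gives $\mathbb EZ_i\le5\sqrt{b\tau}$, so $\sum_iZ_i\le C\sqrt{nd}$ with probability at least $0.9$. Replacing $\beta_{il}$ by $1$, and then $|\sigma_{il}|$ by $b\mu$, costs at most $0.007\tau b\mu+O(Z_i)$. For large $b$ and $\tau$ we obtain

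$$\Big|\frac{N(\{w^Ty\le x\})}n-\frac12+\rho(w)\big[\mu\Psi(w_0)-x\varphi(w_0)\big]\Big|\le0.01\mu,\tag{A.9}$$

where $\rho(w)=b\sum_il_i/n\in[0,1]$.

Take $x=\mu w_0$. Since $\Psi(w_0)-w_0\varphi(w_0)\le\Psi(1)-\varphi(1)<0.1$, the point $\mu e_0$ has empirical depth at least $1/2-0.11\mu$.

Now let $w^*$ be the unit vector with $w_0^*>0$ and all $\kappa_i=0$. Then $w_0^*\ge0.9999$ and $\rho(w^*)\ge1-1/b$. By (A.9) with $x=\mu/2$, every $a$ with $w^{*T}a\le\mu/2$ has empirical depth at most $1/2-0.2\mu$. Hence every Tukey median satisfies $w^{*T}a>\mu/2$.

With probability at least $0.9$ we also have $\|n^{-1}\sum_k\xi_k\|\le C\sqrt{d/n}$. On the intersection of the three events,

$$w^{*T}\bar X\ge\frac{0.98}n\sum_{i,l}|\sigma_{il}|-C\sqrt{d/n}>\mu/2.$$

Under each $P_k$, the projection on $w^*$ is an equal mixture of $\mathcal N(\pm z,1)$ with $|z|\le1.01$. Therefore $\bar P(w^{*T}y\ge\mu/2)\le1/2-c\mu$, which proves (b). Also $w^{*T}Vw^*\le3$, which gives the statement following (4.1). □

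*Proof of Theorem 3.3.* It suffices to treat the two terms separately.

For the first, take independent $\mathcal N(\theta,I_d)$ observations and the prior $\theta\sim\mathcal N(0,I_d/n)$. By Lemma B.3 and Markov's inequality, with probability at least $0.8$ we have $\|\tilde\theta-\theta\|\ge c\sqrt{d/n}$ and $\|\theta\|\le4$. The depth of $\tilde\theta$ is $\Phi(-\|\tilde\theta-\theta\|)$, so some fixed $\theta$ with $\|\theta\|\le4$ gives the bound.

For the second term, put

$$p=\lfloor d/2\rfloor,\quad\kappa=\sqrt{\log R},\quad\tau=\min\Big\{\Big\lfloor\frac{\log R}{4\log\log R}\Big\rfloor,\Big\lfloor\frac np\Big\rfloor\Big\},\quad T=p\tau,\quad M_l=\sqrt T\kappa^l.$$

Write $X_k=(x_k,y_k)\in\mathbb R^p\times\mathbb R^{d-p}$ and $\theta=(\vartheta,0)$. Take the following independent variables:

- $\vartheta\sim\mathcal N(0,I_p/p)$;
- $\eta_k,\zeta_k\sim\mathcal N(0,I_p)$;
- $\upsilon_k$ uniform on $[-1,1]^{d-p}$;
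- random signs $s_k$.

Start from the zero $p\times(d-p)$ matrix $W_0$. At time $k=(l-1)p+i\le T$, with $1\le i\le p$, set

$$z_k=(M_lW_{k-1}e_i+\kappa\eta_k,\ M_le_i),\qquad X_k=\theta+s_kz_k+(\zeta_k,\upsilon_k),$$

$$U_k=x_k-s_kM_lW_{k-1}e_i=\vartheta+s_k\kappa\eta_k+\zeta_k,\qquad W_k=W_{k-1}+s_kM_l^{-1}U_ke_i^T.$$

For $k>T$, draw $X_k$ from $\mathcal N(\theta,(n/p)I_d)$. Let $P_k$ be the law of $X_k$ given $\vartheta$, all the $\eta$'s, and the past. It is symmetric about $\theta$.

The data and $W=W_T$ are functions of the $U_k$, the later $x_k$, and variables independent of these and of $\vartheta$. Given all of them, $\vartheta$ is Gaussian with precision per coordinate at most $p+T/\kappa^2+p\le3p$. Write $\tilde\theta=(\tilde x,\tilde y)$ and $\tilde\vartheta=\tilde x-W\tilde y$. By Lemma B.3, $\|\tilde\vartheta-\vartheta\|\ge1/40$ with probability at least $0.9$.

Since $T\ge p$, the usual bound on the norm of a Gaussian matrix (Vershynin, 2018, Theorem 4.4.5) shows that the event

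$$\mathscr G=\Big\{\|\vartheta\|\le C,\ \ \sup_{\|w\|=1}\sum_{k\le T}\big[(w^T\eta_k)^2+(w^T\zeta_k)^2\big]\le CT\Big\}$$

has probability at least $0.9$. On $\mathscr G$ we have $\sum_k(w^TU_k)^2\le C\kappa^2T$ for every unit $w$. By the Cauchy–Schwarz inequality, this gives $\|W\|\le C$.

The image of $z_k$ under $(x,y)\mapsto x-Wy$ is

$$a_k=-s_k(\vartheta+\zeta_k)-\sum_{r\ge1:\ k+rp\le T}\kappa^{-r}s_{k+rp}U_{k+rp}.$$

The triangle inequality in $l_2$ gives $\sum_k(w^Ta_k)^2\le CT$ on $\mathscr G$, for every unit $w$.

Take $w=(\tilde\vartheta-\vartheta)/\|\tilde\vartheta-\vartheta\|$ and $\ell(x,y)=w^T(x-Wy-\vartheta)$. Then $\ell(\theta)=0$ and $\ell(\tilde\theta)\ge1/40$. For $k\le T$, the image of $P_k$ under $\ell$ is the law of a sum of three independent terms: $\pm w^Ta_k$, a standard normal variable, and a centered variable of variance at most $C$. For at least $T/2$ indices we have $|w^Ta_k|\le C$, and then $P_k(0<\ell<1/40)\ge c$. Every $P_k$ gives mass $1/2$ to $\{\ell>0\}$. Consequently

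$$\operatorname{depth}(\tilde\theta,\bar P)\le\bar P(\ell\ge1/40)\le1/2-cT/n$$

on a subset of $\mathscr G$ of probability at least $0.8$.

It remains to enforce (B). From the first time that $\|z_k\|>R/2$, replace $z_k$ by zero. On $\mathscr G$ we have $\|z_k\|\le C\kappa^{\tau+1}\sqrt T\le CR^{3/4}$, so nothing changes there. The noise makes all marginal densities at most $\sqrt d$. For $\|\vartheta\|\le C$ and large $R$, Gaussian tail bounds give $P_k(B)\ge1-1/n$.

Thus the modified process satisfies (A) and (B) for every fixed $(\vartheta,\eta)$ with $\|\vartheta\|\le C$. For at least one such value, the last display holds with probability at least $1/2$. Since $T/n\ge c\min\{1,d\log R/(n\log\log R)\}$, the proof is complete. □

## APPENDIX B: TECHNICAL RESULTS

**Lemma B.1.** *Assume (B), and let $m_0=C(d\log R+t)$ with $C$ sufficiently large. With probability at least $1-e^{-t}$, the following hold simultaneously.*

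*(i) At most $m_0$ observations lie outside $B$.*

*(ii) Every slab of width at most $R^{-2}$ contains at most $m_0$ observations.*

*(iii) $n\bar P(S)\le2N(S)+m_0$ for every slab $S$.*

*(iv) $|N(H)-n\bar P(H)|\le C\sqrt{n(d\log R+t)}$ for every closed half-space $H$.*

*Proof.* For a fixed Borel set $A$, iterated conditioning gives

$$\mathbb Ee^{N(A)-(e-1)n\bar P(A)}\le1,\qquad\mathbb Ee^{(1-1/e)n\bar P(A)-N(A)}\le1.$$

Together with Azuma's inequality, this shows that with probability at least $1-4e^{-x}$,

$$N(A)\le2n\bar P(A)+x,\quad n\bar P(A)\le2N(A)+2x,\quad|N(A)-n\bar P(A)|\le\sqrt{2nx}.\tag{B.1}$$

Apply (B.1) to the complement of $B$, and to all slabs whose normal lies in a minimal $R^{-3}$-net of the sphere and whose endpoints lie in $R^{-2}\mathbb Z\cap[-2R,2R]$. There are at most $e^{Cd\log R}$ such sets, so $x=C(d\log R+t)$ suffices for a union bound. This proves (i).

Let $S$ be a slab or half-space meeting $B$; sets missing $B$ are covered by (i) and (B). Truncate its endpoints to $[-R,R]$ and replace its normal by the nearest net point. Then move each endpoint outward to the grid, by an amount between $R^{-2}$ and $2R^{-2}$. The resulting slab $\tilde S$ contains $S\cap B$, and $(\tilde S\setminus S)\cap B$ lies in two slabs of width $3R^{-2}$.

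If $S$ has width at most $R^{-2}$, then $n\bar P(\tilde S)\le5$, and (B.1) gives (ii). In general, (i), (ii), and (B) show that replacing $S$ by $\tilde S$ changes $N$ and $n\bar P$ by $O(x)$. This gives (iii) after enlarging the constant in $m_0$. It also gives (iv), which is trivial when $x>n$. □

**Lemma B.2.** *For any $k$ points in $\mathbb R^d$ and $\epsilon\in(0,1/2]$, some subset of at most $C(d/\epsilon)\log(1/\epsilon)$ of them meets every cell containing at least $\epsilon k$ of the points. In particular, the list in (T2) exists.*

*Proof.* Closed half-spaces and balls are nonnegativity sets of functions from a space of dimension $d+2$. Their fourfold intersections therefore have Vapnik–Chervonenkis dimension $O(d)$. The first claim is the $\epsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). For (T2), take $\epsilon=2^{-5j/4}/960$. Then $\epsilon k_0\le q/16$ by (2.3), and the size bound is $O(d4^j)$. □

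**Lemma B.3.** *Suppose that, given a $\sigma$-algebra, $\vartheta\in\mathbb R^p$ is Gaussian with covariance $s^2I_p$. If $\tilde\vartheta$ is measurable with respect to that $\sigma$-algebra, then $\mathbb P(\|\tilde\vartheta-\vartheta\|\le s\sqrt p/20)\le0.1$.*

*Proof.* Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. The Chernoff bound gives $\mathbb P(\chi_p^2\le p/400)\le(e/400)^{p/2}<0.1$. □
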